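# Long-Term Direct Effects in Micro-Randomized Trials with Unobserved Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wager (2022) model a micro-randomized trial as a contracting Markov process on a network of maximum degree $D$. They estimate each unit's long-term direct effect from that unit's own record of length $T$, with an error bound that does not vanish as $T$ grows. We study how well any estimator based on this record can do. Suppose that all outcome probabilities are bounded away from zero and one. Then, as $D\to\infty$, a mean squared error of order $1/T$ is uniformly attainable if and only if $T=O(D^2)$. For all large $D$, and all $T$ above a fixed power of $D$, the minimax mean squared error is $T^{-1+\Theta(\log\log D/\log D)}$. The mean-field bias can thus be removed, but only at a polynomial cost. If the neighbors' outcome probabilities may approach zero, the loss in the exponent no longer vanishes as $D$ grows. The lower bounds come from networks that multiply a participant's past outcomes together while hiding the partial products.

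## 1 Introduction

A micro-randomized trial (MRT) follows a participant over many decision points and randomizes her treatment afresh at each one (Klasnja et al., 2015). One use of the resulting record is to predict how she would behave in the long run if she were treated more or less often. This is harder when behavior spreads between friends. A message that prompts her to exercise also affects her friends, who later affect her in return. If they are not enrolled in the trial, none of this feedback is observed.

Li and Wager (2022) introduced a model for such feedback, in which each unit has at most $D$ neighbors and each neighbor has influence of order $1/D$. Their estimator of a unit's long-term direct effect uses only that unit's own treatments and outcomes. It rests on a mean-field approximation, and their bound on its error is of order $T^{-1/2}+D^{-1/2}$. This leaves open whether the second term is necessary, and what removing it would cost.

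We answer both questions for estimators that see one participant's record. The first two results below assume that all outcome probabilities are bounded away from zero and one.

1. The term $D^{-1/2}$ improves to $D^{-1}$. No estimator can make it $o(D^{-1})$ while keeping the term $T^{-1/2}$.
2. For large $D$, and $T$ above a fixed power of $D$, the minimax mean squared error is $T^{-1+\Theta(\log\log D/\log D)}$.
3. If only the participant's own outcome probabilities are bounded in this way, then for large $D$ and $T\ge D^{28}$ the minimax error is at least $T^{-1+c}$, where $c>0$ does not depend on $D$.

Section 2 states the model. Section 3 develops two tools for building hard networks, and Section 4 gives the rates. Proofs are in the appendix.

### 1.1 Related work

In a fully observed Markov decision process, long-term values can be estimated at the parametric rate under mixing and overlap conditions (Liao, Klasnja and Murphy, 2021). Unobserved neighbors make our process partially observed. For such processes, Hu and Wager (2023) obtain the minimax mean squared error $T^{-2/(2+t_0\zeta)}$, where $t_0$ is a mixing time and $\zeta$ measures overlap. They also ask how cross-unit interference affects the rates.

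We take two ideas from Hu and Wager: weighting windows of logarithmic length, and hiding a dependence on a long history in the latent state. Their lower bound allows general latent dynamics and does not apply here. Our latent state must consist of binary units that interact weakly and anonymously along undirected edges. This restriction changes the answer, since our exponent tends to the parametric one as $D$ grows, with the contraction constant and overlap held fixed.

Our estimator is related to the weights of Cortez-Rodriguez, Eichhorn and Yu (2023) and Loomba and Eckles (2026), which are exact for low-degree polynomials of independent treatments. In our model the outcome need not have low degree in the treatments. We instead prove that a likelihood ratio against a fitted Markov chain is nearly of low degree in treatments and outcomes jointly.

Recent minimax theory for network experiments concerns static designs (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). The dynamic methods of Shirani and Bayati (2023) and Jia, Kallus and Yu (2023) use outcomes from the whole population. We know of no earlier lower bound for the problem studied here.

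## 2 Problem Setup

Units $0,1,\dots,n$ are the vertices of an undirected graph with neighborhoods $\mathcal N_j$. At time $t$, unit $j$ has an outcome $Y_{jt}\in\{0,1\}$ and a treatment $W_{jt}\in\{0,1\}$. Let $Z_{jt}=\sum_{i\in\mathcal N_j}Y_{it}$. Fix constants $B\ge0$ and $\lambda>0$ with $C:=B+\lambda<1$, and fix $c_f\in(0,1/8]$.

**Assumption 1 (Dynamics).** Each treatment $W_{jt}\sim\operatorname{Ber}(\pi_j)$ is drawn independently. Given the history through time $t$, the next outcomes are independent, with
$$Y_{j(t+1)}\sim\operatorname{Ber}\big(f_j(Y_{jt},W_{jt},Z_{jt})\big),\qquad 0<f_j<1 .$$

**Assumption 2 (Contraction).** All degrees are at most $D$. Each activation function $f_j(y,w,z)$ is $(\lambda/D)$-Lipschitz in $z$, and $|f_j(1,w,z)-f_j(0,w,z)|\le B$.

**Assumption 3 (Uniform noise).** Every unit satisfies $c_f\le f_j\le1-c_f$.

The first two conditions are Assumptions 1–5 of Li and Wager (2022) with $L_n=\lambda/D$. They ensure a unique stationary distribution. Li and Wager impose uniform noise when estimating total effects, but not direct effects, so we consider both cases.

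### 2.1 Causal estimand

Unit $0$ is the *participant*, and we write $Y_t,W_t,Z_t,\pi$ for $Y_{0t},W_{0t},Z_{0t},\pi_0$. Fix $\pi\in(0,1)$ and a target probability $\gamma\in[0,1]$ with $\gamma\neq\pi$. Let $\mathbb E_g$ denote the stationary expectation when the participant is treated with probability $g$ and the other $\pi_j$ are unchanged. Her long-term direct effect is
$$\tau=\mathbb E_\gamma[Y_t]-\mathbb E_\pi[Y_t].$$
This is one summand of Li and Wager's $\tau_{\rm LDE}(\gamma,\pi)$. Their Theorem 6 and Proposition 7 treat these summands one at a time.

The trial starts in stationarity, and we observe the record $(Y_0,W_0,\dots,W_{T-1},Y_T)$. Define
$$R(T,D)=\inf_{\hat\tau}\ \sup\ \mathbb E_\pi\big[(\hat\tau-\tau)^2\big].$$
The infimum is over functions of the record. The supremum is over all $n$ and all models satisfying Assumptions 1–3. Define $R^\circ(T,D)\ge R(T,D)$ in the same way, with Assumption 3 imposed only on the participant.

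### 2.2 Notation

Positive constants $c_1,C_1,c_2,C_2,\dots$ and $D_0$ depend only on $(B,\lambda,c_f,\pi,\gamma)$ and may change between statements. We write $a\lesssim b$ for $a\le C_1b$. The vector $X_t$ collects the outcomes of units $1,\dots,n$. The *spin* of unit $j$ is $2Y_{jt}-1$, and $\sigma_t$ is the participant's spin. Functions of $z$ specified at the possible neighbor counts are interpolated linearly and are constant beyond them. Finally,
$$\alpha=\frac{|\gamma-\pi|}2,\qquad \kappa=\frac{\lambda}{2D},\qquad r_D=\frac{\log\log D}{\log D}.$$

## 3 Construction of hard networks

### 3.1 Reduction to a response function

An *environment* consists of a graph and activation functions $f_1,\dots,f_n$ satisfying Assumption 2, together with a $2$-Lipschitz function $h$ with $|h|\le D$. We complete it to a model by setting
$$f_0(y,w,z)=\tfrac12\{1+\beta(w-\pi)+\eta h(z)\},\qquad \beta=\pm\tfrac12,\quad 0\le\eta\le\frac{\lambda}{4D}.\tag{1}$$
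This function satisfies Assumptions 2 and 3.

When $\eta=0$, the participant ignores her neighbors and her spins are independent. Their mean is $0$ under $\pi$. Under $\gamma$ it is $\alpha$ or $-\alpha$, according to our choice of $\beta$. In this model, define the *response function*
$$F(\sigma_{t-1},\sigma_{t-2},\dots)=\mathbb E[h(Z_t)\mid\sigma].$$
Write $\|F\|$ for its $L^2$ norm under independent fair spins, and $F[a]$ for its mean under independent spins of mean $a$.

Heuristically, a small $\eta$ changes the record's law by about $\eta\|F\|$ per period, while it changes the target mean by about $\eta F[\pm\alpha]$. Estimation should be hard when the second quantity is much larger than the first.

**Proposition 1 (Reduction).** *Suppose that an environment satisfies*
$$\|F\|\le\epsilon,\qquad \max\{|F[\alpha]|,|F[-\alpha]|\}\ge\Lambda\epsilon$$
*for some $\epsilon\in(0,1]$ and $\Lambda\ge3$. If $T\ge D^2\epsilon^{-6}$, then there are two models of the form (1) such that every estimator has mean squared error at least $c_1\Lambda^2/T$ under one of them.*

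The two models differ only in $\eta$. Our lower bounds therefore hold even if the analyst knows the graph and all other activation functions.

### 3.2 Exact delays on an undirected graph

To design $F$, we need to delay a signal by a prescribed number of periods. A path is unsuitable: it loses a factor of order $D$ per step, and the signal echoes back and forth. Wide layers reduce the loss, and units with opposite responses cancel the echo.

Call a unit *linear with slope* $b$ if the conditional mean of its next spin is $b$ times the sum of its neighbors' spins. If $|b|\le\kappa$ and its degree is at most $D$, such a unit satisfies Assumptions 2 and 3. A *source* is a unit with $f\equiv1/2$, and we write $\xi_t$ for its spin.

A *cable* of length $s\ge2$, width $M$ and slope $b\in(0,\kappa]$ between two sets of units $U$ and $V$ is built as follows.

- There are $s$ layers. Each has a left, a middle and a right group of $M$ linear units, with slopes $-b$, $b$ and $-b$ respectively.
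- The *left face* of a layer consists of its left and middle groups. The *right face* consists of its middle and right groups.
- The right face of each layer is completely joined to the left face of the next. The first left face is completely joined to $U$, and the last right face to $V$.

We allow $U=V$ and always have $|U|,|V|\le2$. Cable units then have degree at most $4M$, and each end adds $2M$ to the degrees of the units it is joined to. The *gain* of the cable is $(bM)^s$, which can be any number in $(0,(\kappa M)^s]$.

In the model with $\eta=0$, the *signal* of a set of units is the conditional expectation of its total spin, given the entire trajectories of the participant and of the source, if there is one.

**Proposition 2 (Exact delay).** *In a cable of length $s$ and gain $g$, the signal at time $t$ of the face joined to $V$ equals $g$ times the signal of $U$ at time $t-s$. The same holds with $U$ and $V$ exchanged.*

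## 4 Minimax rates for the long-term direct effect

### 4.1 The range of the parametric rate

Let $\hat p(y,w)$ be the frequency of $Y_{t+1}=1$ among times with $(Y_t,W_t)=(y,w)$. We clip it to $[c_f,1-c_f]$, and set it to $1/2$ if there are no such times. For any table $p$, put
$$p_g(y)=g\,p(y,1)+(1-g)\,p(y,0),\qquad \theta_g(p)=\frac{p_g(0)}{1-p_g(1)+p_g(0)}.$$
Apart from these conventions, $\theta_\gamma(\hat p)-\theta_\pi(\hat p)$ is Li and Wager's estimator of $\tau$.

**Theorem 3 (Parametric range).**

1. *Under Assumptions 1 and 2, with Assumption 3 for the participant, this estimator has mean squared error at most $C_1(T^{-1}+D^{-2})$.*
2. *If $\ell$ is an integer with $9/\alpha^2\le\ell\le D/4$, and $T\ge D^2(16\ell/\lambda)^{6(\ell+1)}$, then $R(T,D)\ge c_1\ell/T$.*

*Consequently, along any sequence with $D\to\infty$, the product $T\,R(T,D)$ is bounded if and only if $T/D^2$ is bounded.*

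The Li–Wager estimator thus has error of order $1/T$ throughout the range in which any estimator does. In particular, no estimator has mean squared error $O(T^{-1}+b_D^2)$ for all $T$ with $b_D=o(1/D)$, as one sees by taking $T\asymp b_D^{-2}$. Part 2 uses only linear activation functions.

### 4.2 A lower bound for long trials

In longer trials, the hardest response functions involve products of many past spins. Each multiplication weakens a signal by a power of $D$, so products of $k\asymp\log T/\log D$ spins can still matter.

Suppose that the time of each factor can be chosen in $\ell$ ways. The resulting $\ell^k$ monomials are orthogonal under $\pi$, but their means add up under $\gamma$. This suggests $\Lambda\approx(\alpha\sqrt\ell)^k$. Cables let us take $\ell$ to be a power of $\log D$.

The remaining difficulty is that shorter products carry much stronger signals and would reveal $\eta$. We mask each partial product with the spin of an unobserved source. A long cable then supplies the one source spin that unmasks the products spanning a chosen number of periods.

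**Theorem 4 (Lower bound).** *For all $D\ge D_0$ and $T\ge D^{C_1}$,*
$$R(T,D)\ge T^{-1+c_1r_D}.$$

The networks in the proof have $O(D\log T)$ units, and no activation function depends on the unit's own previous outcome.

### 4.3 A matching estimator

The mean-field approximation treats the record as a Markov chain. We keep that chain as a reference and correct for deviations from it up to order $k$.

Compute $p=\hat p$ from the first half of the record. A *window* is a string $o=(y_0,w_0,\dots,w_{K-1},y_K)$ of $2K+1$ bits. Let $Q_g$ be the law on windows under which $y_0$ is fair, $w_s\sim\operatorname{Ber}(g)$, and $y_{s+1}\sim\operatorname{Ber}(p(y_s,w_s))$. With $S$ and $U$ ranging over sets of coordinates, define
$$\mathcal K(o',o)=\sum_{|S|\le3k+1}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}\frac{\mathbf 1\{o_U=o'_U\}}{Q_\pi(o_U\mid o_{-U})},$$
$$\psi(o)=\sum_{o'}\{Q_\gamma(o')-Q_\pi(o')\}\,y'_K\,\mathcal K(o',o).\tag{2}$$
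The estimator averages $\psi$ over all windows in the second half of the record and clips the result to $[-1,1]$.

**Theorem 5 (Upper bound).** *Under Assumptions 1–3, let $D\ge D_0$ and $T\ge D^2$. For suitable $K\asymp\log T$ and $k\asymp\log T/\log D$, this estimator has mean squared error at most $T^{-1+C_1r_D}$.*

Theorems 4 and 5 together show that, for large $D$ and $T$ above a fixed power of $D$,
$$R(T,D)=T^{-1+\Theta(\log\log D/\log D)}.$$
In particular, the estimator is consistent at any fixed large $D$, uniformly over networks of all sizes.

### 4.4 The role of uniform noise

Under Assumption 3, changing $Y_t$ moves the law of $X_{t+1}$ by only $O(D^{-1/2})$ in total variation. This is why the corrections in Theorem 5 decay quickly. If neighbors are rarely active, the same change can move that law by a constant amount. The conclusion of Theorem 5 then fails for every estimator.

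**Theorem 6 (Rarely active neighbors).** *For all $D\ge D_0$ and $T\ge D^{28}$,*
$$R^\circ(T,D)\ge T^{-1+c_1}.$$

## 5 Discussion

For estimation from a participant's own record, the mean-field estimator attains the parametric rate up to $T\asymp D^2$. Beyond that horizon its bias can be removed under uniform noise, but the parametric rate is lost.

The lower bounds extend to the average effect of $m$ participants in disjoint copies of a network, with $mT$ in place of $T$. The divergences in the proof of Proposition 1 simply add over copies. The bounds do not cover estimators that also observe the neighbors' outcomes.

Our results are worst-case statements, and the hard network changes with $T$. We have not optimized $D_0$, and the constants multiplying $r_D$ in Theorems 4 and 5 do not match. Determining the sharp constant remains open.

## Appendix A: Proofs

### A.1 Some Lemmas

Let $\Gamma=BI+(\lambda/D)A$, where $A$ is the adjacency matrix. Its operator norm on $\ell^1$, $\ell^2$ and $\ell^\infty$ is at most $C$. Following Li and Wager, run two copies of the process with common treatments and common uniform random seeds. The vector $d_t$ of disagreement probabilities satisfies
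$$d_{t+1}\le\Gamma d_t,\qquad\text{and hence}\qquad\|d_t\|_\infty\le C^t.\tag{3}$$
The same holds for the *driven chain*, by which we mean the process $X_t$ with the participant's outcomes fixed to a prescribed sequence. Neither this subsection nor Proposition 1 uses the strict inequalities $0<f_j<1$.

**Lemma 7 (Perturbation and averaging).**

1. *Suppose that two models satisfying Assumption 2 differ only at the participant, and that her treatment-averaged activation functions differ by at most $e$. Their stationary outcome processes can be coupled so that $\|d_t\|_1\le e/(1-C)$ for all $t$.*
2. *Let $O_t=(Y_t,W_t,\dots,Y_{t+K})$ and $N\ge K\ge1$. For any function $\psi$ and any initial state,*
$$\Big\|\frac1N\sum_{t=0}^{N-1}\psi(O_t)-\mathbb E_\pi\psi(O_0)\Big\|_{L^4}\lesssim\frac{K\|\psi\|_\infty}{\sqrt N}.$$

*Proof.* For part 1, couple the treatment-averaged chains by common seeds and take a stationary law of the pair. Then $\|d\|_1\le C\|d\|_1+e$.

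For part 2, let $\mathcal F_t$ contain all outcomes through time $t$ and all treatments before $t$. By (3), for $s\ge t$,
$$\big|\mathbb E[\psi(O_s)\mid\mathcal F_t]-\mathbb E_\pi\psi(O_0)\big|\le2\|\psi\|_\infty\,C^{s-t}/(1-C).$$
The sum therefore has bias $O(\|\psi\|_\infty)$. Its Doob martingale has at most $2N$ increments. Each is $O(K\|\psi\|_\infty)$, because at most $K$ windows contain a given transition and the contributions of later windows decay geometrically. Azuma's inequality completes the proof. ∎

For a function $\Phi$ of the state, let $\delta_j(\Phi)$ be the largest change caused by flipping coordinate $j$. The next lemma is a dynamic form of standard estimates under Dobrushin's condition (Föllmer, 1982; Külske, 2003).

**Lemma 8 (Covariance and concentration).**

1. *In stationarity, $|\operatorname{Cov}(\Phi,\Psi)|\lesssim\|\delta(\Phi)\|_\infty\|\delta(\Psi)\|_1$.*
2. *Let $\Sigma$ be a sum of $K$ functions, each of the state at a single time and each with $\|\delta(\cdot)\|_2\le a$. Then*
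$$\log\mathbb E\,e^{\Sigma-\mathbb E\Sigma}\le\frac{Ka^2}{8(1-C)^2}.$$
*This holds for the stationary chain, and for a driven chain started at a fixed state.*

*Proof.* The transition operator $\mathsf P$ satisfies $\delta(\mathsf P\Phi)\le\Gamma\delta(\Phi)$. Given the previous state, the coordinates are independent. Revealing them one at a time bounds the conditional covariance by $\langle\delta(\Phi),\delta(\Psi)\rangle/4$ in absolute value. By Hoeffding's lemma, it also bounds the conditional logarithmic moment generating function of the centered $\Phi$ by $\|\delta(\Phi)\|_2^2/8$.

Iterating the law of total covariance gives
$$|\operatorname{Cov}(\Phi,\Psi)|\le\tfrac14\sum_{t\ge0}\langle\Gamma^t\delta(\Phi),\Gamma^t\delta(\Psi)\rangle,$$
which proves part 1.

For part 2, the Doob increment of $\Sigma$ at time $t$ is a conditionally centered function of the state at $t$. That function has $\|\delta\|_2\le a_t:=a\sum_sC^{s-t}$, where the sum is over those of the $K$ times with $s\ge t$. We have $\max_ta_t\le a/(1-C)$ and $\sum_ta_t\le Ka/(1-C)$, so $\sum_ta_t^2\le Ka^2/(1-C)^2$. Apply the conditional bound successively. For the stationary chain, let the starting time tend to $-\infty$. ∎

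### A.2 Proof of Proposition 1

Choose $\beta$ so that $|\mathbb E_\gamma h(Z_t)|\ge\Lambda\epsilon$ when $\eta=0$. We compare this model with the one having
$$\eta=\frac{c_0}{\epsilon\sqrt T},$$
where $c_0$ is a small constant. The hypothesis on $T$ gives $\eta D\le c_0\epsilon^2$. Superscripts $0$ and $\eta$ identify the two models. Implicit constants below do not depend on $c_0$.

*Separation.* By (1),
$$2\,\mathbb E^\eta_gY_t-1=\beta(g-\pi)+\eta\,\mathbb E_g^\eta h(Z_t).$$
For $g\in\{\pi,\gamma\}$, Lemma 7 gives $|\mathbb E^\eta_gh(Z_t)-\mathbb E^0_gh(Z_t)|\le\eta D/(1-C)\le\epsilon/2$. Also $|\mathbb E^0_\pi h(Z_t)|\le\epsilon$. Hence
$$|\tau^\eta-\tau^0|\ge\frac{\eta(\Lambda-2)\epsilon}2\ge\frac{c_0\Lambda}{6\sqrt T}.\tag{4}$$

*Divergence.* Let $J$ be the least integer with $2DC^J\le\epsilon$. Then $\eta^2DJ\lesssim1$. Let $\mathcal G$ be generated by $X_{t-J}$ and the participant's whole history through $(Y_t,W_t)$.

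Add $W_{-1}$ to the record, so that it consists of $T+1$ treatment–outcome pairs. Under $\eta=0$, the next spin has conditional mean $\beta(W_t-\pi)\in[-\frac12,\frac12]$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality give
$$\mathrm{KL}(\mathbb P^\eta\,\|\,\mathbb P^0)\lesssim T\eta^2\,\mathbb E^\eta_\pi\Big[\big(\mathbb E_\pi^\eta[h(Z_t)\mid\mathcal G]\big)^2\Big].\tag{5}$$
We show that the last expectation is $O(\epsilon^2)$.

Let $\mathbb E^*$ refer to the chain started at $X_{t-J}$ and driven by the observed spins. Put $\tilde h_s=h(Z_s)-\mathbb E^*h(Z_s)$. By Bayes' rule, the law of the hidden path given $\mathcal G$ has density, relative to this chain, proportional to
$$\prod_{s=t-J}^{t-1}\big[1+\sigma_{s+1}\{\beta(W_s-\pi)+\eta h(Z_s)\}\big].$$
Divide each factor by its $\mathbb E^*$-mean, which is at least $1/4$. The density is then proportional to $\Pi_t$, where
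$$\Pi_s=\prod_{r=t-J}^{s-1}(1+\eta_r\tilde h_r)$$
and the $\eta_r$ are $\mathcal G$-measurable with $|\eta_r|\le4\eta$. In particular, $|\eta_r\tilde h_r|\le8\eta D\le1/2$.

Since $\|\delta(h)\|_2\le2\sqrt D$, Lemma 8 gives the following bounds under $\mathbb E^*$:
$$\|\tilde h_s\|_4\lesssim\sqrt D,\qquad\big\|\mathbb E^*[\tilde h_t\mid X_s]\big\|_4\lesssim C^{t-s}\sqrt D,\qquad\|\Pi_s\|_2\le e^{O(\eta^2DJ)}\lesssim1.$$
The last bound uses $1+x\le e^x$. Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ also give $\mathbb E^*\Pi_t\ge e^{-O(\eta^2DJ)}\gtrsim1$.

Now write $\Pi_t-1=\sum_{s<t}\eta_s\tilde h_s\Pi_s$. By the Markov property and Hölder's inequality,
$$\big|\mathbb E^*[\tilde h_t\Pi_t]\big|\le4\eta\sum_{s<t}\Big|\mathbb E^*\big[\Pi_s\,\tilde h_s\,\mathbb E^*[\tilde h_t\mid X_s]\big]\Big|\lesssim\eta D.$$
Thus $\mathbb E^\eta_\pi[h(Z_t)\mid\mathcal G]=\mathbb E^*h(Z_t)+O(\epsilon)$. By (3), we also have $|\mathbb E^*h(Z_t)-F|\le2DC^J\le\epsilon$.

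It remains to bound the second moment of $F$ under $\mathbb P^\eta$. Flipping $\sigma_{t-r}$ creates at most $\lambda$ expected disagreements in $X_{t-r+1}$, so it changes $F$ by at most $2C^r$. Under the coupling of Lemma 7, each spin differs between the two models with probability $O(\eta D)$. Minkowski's inequality yields
$$(\mathbb E_\pi^\eta F^2)^{1/2}\le\|F\|+O(\sqrt{\eta D})\lesssim\epsilon.$$

The divergence in (5) is therefore $O(c_0^2)$, and is at most $1$ for small $c_0$. For two laws with divergence at most $1$, every estimator has mean squared error at least $(\tau^\eta-\tau^0)^2/(16e)$ under one of them (Tsybakov, 2009, Theorem 2.2). Combining this with (4) proves the proposition. ∎

### A.3 Proof of Proposition 2

The participant and the source ignore their neighbors. Conditioning on their trajectories therefore leaves the other units' update rules unchanged.

Let $\mathsf L_{r,t}$ and $\mathsf R_{r,t}$ be the signals of the two faces of layer $r$. Let $\mathsf R_{0,t}$ and $\mathsf L_{s+1,t}$ be the signals of $U$ and $V$. At time $t+1$, the left, middle and right groups of layer $r$ have signals
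$$-bM\,\mathsf R_{r-1,t},\qquad bM(\mathsf R_{r-1,t}+\mathsf L_{r+1,t}),\qquad-bM\,\mathsf L_{r+1,t}.$$
Adding these in pairs gives $\mathsf R_{r,t+1}=bM\,\mathsf R_{r-1,t}$ and $\mathsf L_{r,t+1}=bM\,\mathsf L_{r+1,t}$. Iterate each identity $s$ times. ∎

### A.4 Proof of Theorem 3

*Part 1.* Let $p^g(y,w)=\mathbb E_g[f_0(y,w,Z_t)\mid Y_t=y]$. Stationarity gives the exact identity $\mathbb E_gY_t=\theta_g(p^g)$.

Apply Lemma 8 with $\Phi=f_0(y,w,Z_t)$ and $\Psi=\mathbf 1\{Y_t=y\}$. Since $\{Y_t=y\}$ has probability at least $c_f$,
$$|p^g(y,w)-\mathbb E_gf_0(y,w,Z_t)|\lesssim1/D.$$
Lemma 7 with $e=1$ gives $|\mathbb E_\gamma f_0(y,w,Z_t)-\mathbb E_\pi f_0(y,w,Z_t)|\lesssim1/D$. Hence $\|p^\gamma-p^\pi\|_\infty\lesssim1/D$.

Before clipping, $\hat p(y,w)$ is a ratio $\hat a/\hat b$ of time averages with $0\le\hat a\le\hat b$. Their stationary means satisfy $a/b=p^\pi(y,w)$ and $b\gtrsim1$. We have
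$$|\hat p(y,w)-a/b|\le\frac{|\hat a-a|+|\hat b-b|}{b},$$
and this also holds when $\hat b=0$. By Lemma 7,
$$\mathbb E\|\hat p-p^\pi\|_\infty^4\lesssim T^{-2}.\tag{6}$$
Each $\theta_g$ is Lipschitz on $[c_f,1-c_f]^4$, because its denominator is at least $2c_f$. Part 1 follows.

*Part 2.* Join both ends of $\ell$ cables, of lengths $2,\dots,\ell+1$, to the participant. Give them width $M=\lfloor D/(4\ell)\rfloor$, so that all degrees are at most $D$. Since $\kappa M\ge\lambda/(16\ell)$, they can all have gain $g=(\lambda/(16\ell))^{\ell+1}$.

Let $h(Z_t)$ be the total spin of her neighbors. By Proposition 2,
$$F=2g\sum_{s=2}^{\ell+1}\sigma_{t-s}.$$
Apply Proposition 1 with $\epsilon=2g\sqrt\ell$ and $\Lambda=\alpha\sqrt\ell$.

Finally, if $D$ and $T/D^2$ both tend to infinity along a subsequence, then part 2 eventually applies to every fixed $\ell\ge9/\alpha^2$. Thus $T\,R(T,D)\to\infty$ along that subsequence. The converse follows from part 1. ∎

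### A.5 Proof of Theorem 4

Throughout, $D$ is sufficiently large. Set
$$\ell=\lfloor\sqrt{\log D}\rfloor,\qquad M=\lfloor D/(8\ell)\rfloor,\qquad\nu=\kappa M,\qquad\rho=\nu\kappa^{3/\ell}.$$
Then $\lambda/(32\ell)\le\nu\le1$. Let $\mathcal I=\{\ell+1,\dots,2\ell\}$. Define $a_r=\rho^r/\sqrt{2\ell}$ for $r\in\mathcal I$, $a_2=\kappa^2$, and $a_r=0$ otherwise. Since $\kappa/\rho\to0$, we have
$$\sum_ra_r<1,\qquad\sum_r(a_r/\rho^r)^2\le1.\tag{7}$$

*The network.* Let $K\ge1$ be an integer, chosen below. Besides the participant, the network has the following parts.

- Two linear units $\mathsf u,\mathsf u'$ with slopes $\kappa,-\kappa$, and a source adjacent to both.
- A multiplier $\mathsf m$, adjacent only to the participant and $\mathsf u$, with $f(z)=\{1+\kappa(-1)^z\}/2$. Its next spin has mean $\kappa$ times the product of its two neighbors' spins.
- For each $r\in\mathcal I$, a cable of length $r-3$ and gain $a_r/(2\kappa^3)$, with both ends joined to $\{\mathsf u,\mathsf u'\}$.
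- A linear unit $\mathsf v$ with slope $\kappa$, adjacent to the participant.
- A cable of length $K+1$ and gain $\nu^{K+1}$ between the source and $\mathsf v$.

All cables have width $M$. The gains are available because $a_r\le\nu^r\kappa^3$ for $r\in\mathcal I$. All degrees are at most $4\ell M+2\le D$, and Assumptions 1–3 hold. The participant's neighbors are $\mathsf m$ and $\mathsf v$. We take $h(z)=(-1)^z$, the product of their spins.

*The response function.* Write $u_t,u'_t,m_t,v_t$ for the signals of the four named units. By Proposition 2, each of $\mathsf u$ and $\mathsf u'$ receives from its cables the signal
$$I_t=\kappa^{-3}\sum_{r\in\mathcal I}a_r(u_{t-r+3}+u'_{t-r+3}).$$
The update rules give
$$u_{t+1}=\kappa(m_t+\xi_t+I_t),\qquad u'_{t+1}=-\kappa(\xi_t+I_t),\qquad m_{t+1}=\kappa\sigma_tu_t.$$
In particular $u_{t+1}+u'_{t+1}=\kappa m_t$, so a signal can reenter these cables only through the multiplier. Substituting,
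$$m_t=\sigma_{t-1}\Big(\kappa^2\xi_{t-2}+\sum_ra_rm_{t-r}\Big).\tag{8}$$
Proposition 2 also gives $v_t=\kappa(\sigma_{t-1}+\nu^{K+1}\xi_{t-2-K})$.

Deleting the participant and the source disconnects $\mathsf m$ from $\mathsf v$. Their spins are thus independent given $(\sigma,\xi)$, and $F=\mathbb E[m_tv_t\mid\sigma]$.

By (7), we can iterate (8) into a convergent series. Each term contains exactly one source spin. Multiplying by $v_t$ and averaging over $\xi$ keeps only the terms containing $\xi_{t-2-K}$. With $\epsilon=\kappa^3\nu^{K+1}\rho^K$, we obtain
$$F=\epsilon\sum_{j\ge1}\ \sum_{r_1+\dots+r_j=K}\ \sigma_{t-1}\prod_{i=1}^j\frac{a_{r_i}}{\rho^{r_i}}\,\sigma_{t-1-r_1-\dots-r_i}.\tag{9}$$

*Its norm and mean.* Different compositions of $K$ give different monomials, which are orthonormal under fair spins. Hence $\|F\|^2=\epsilon^2x_K$, where $x_0=1$, $x_s=0$ for $s<0$, and
$$x_s=\sum_r(a_r/\rho^r)^2x_{s-r}\qquad(s\ge1).$$
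Induction and (7) give $x_K\le1$. Thus $\|F\|\le\epsilon$.

The $\ell^3$ triples in $\mathcal I^3$ have fewer than $3\ell$ possible sums. Some $q\le6\ell$ is therefore the sum of at least $\ell^2/3$ triples. Take $K=kq$ for an integer $k\ge1$. Every term of (9) has nonnegative mean under spins of mean $\alpha$. Keeping only the concatenations of $k$ such triples gives
$$\frac{F[\alpha]}{\epsilon}\ge\alpha\Big\{\frac{\ell^2}{3}\cdot\frac{\alpha^3}{(2\ell)^{3/2}}\Big\}^k\ge\ell^{k/4}\ge3.$$

*Choice of $k$.* Since $K\le6k\ell$,
$$\log(1/\epsilon)=(3+3K/\ell)\log(1/\kappa)+(2K+1)\log(1/\nu)\lesssim k\log D.$$
Thus $D^2\epsilon^{-6}\le D^{C_1k}$ for some $C_1$. For $T\ge D^{C_1}$, choose $k=\lfloor\log T/(C_1\log D)\rfloor$. Proposition 1 gives
$$T\,R(T,D)\ge c_2\ell^{k/2}\ge\ell^{k/4}\ge T^{c_1r_D}.$$
The network has $O(D(\ell+k))=O(D\log T)$ units. ∎

### A.6 Proof of Theorem 5

By (6), the event $\|p-p^\pi\|_\infty>D^{-1/2}$ has probability $O(D^2/T^2)=O(1/T)$. Because the estimator is clipped, this event contributes $O(1/T)$ to the risk. We now fix a table $p\in[c_f,1-c_f]^4$ outside this event.

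Let $\bar z=\mathbb E_\pi Z_t$. Lemma 8 gives $\mathbb E_\pi|Z_t-\bar z|\lesssim\sqrt D$, and so $|p^\pi(y,w)-f_0(y,w,\bar z)|\lesssim D^{-1/2}$. Consequently,
$$\sqrt D\,|f_0(y,w,z)-p(y,w)|\lesssim1+|z-\bar z|/\sqrt D.\tag{10}$$

*Step 1: the likelihood ratio is nearly of low degree.* Let $\mu$ be the stationary law under $\pi$. Let $P_g$ be the law of a window when the system starts from $\mu$ and the participant is treated with probability $g$. The treatment probabilities cancel in the ratio of $P_g$ to $Q_g$. Thus $P_g=G\,Q_g$ for a function $G$ that does not depend on $g$. We claim that there is a polynomial $G_k$ of degree at most $3k+1$ with
$$\|G-G_k\|_\infty\le e^{C_2K}D^{-k/2}.\tag{11}$$

Let $H_y$ be the transition kernel of $X_t$ when $Y_t=y$. Let $\mathbb E^\dagger$ refer to the hidden path that starts from $\mu(\cdot\mid y_0)$, uses $H_{y_0}$ for its first step, and uses $H_0$ afterwards. Put $\zeta_0=0$ and
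$$\zeta_s=\frac{H_1(X_s,X_{s+1})}{H_0(X_s,X_{s+1})}-1\qquad(s\ge1).$$
Let $1+e_s$ be the probability of $y_{s+1}$ under $\operatorname{Ber}(f_0(y_s,w_s,Z_s))$, divided by its probability under $\operatorname{Ber}(p(y_s,w_s))$. Summing over hidden paths gives
$$G(o)=2\mu(y_0)\,\mathbb E^\dagger\prod_{s=0}^{K-1}(1+\Delta_s),\qquad1+\Delta_s=(1+e_s)(1+y_s\zeta_s).$$

Expand the product, and let $G_k$ collect the terms with at most $k$ factors $\Delta_s$. Each $\Delta_s$ involves three bits of $o$, and $\mathbb E^\dagger$ involves only $y_0$. So $G_k$ has degree at most $3k+1$. Moreover,
$$|G-G_k|\le2D^{-k/2}\,\mathbb E^\dagger\prod_s(1+\sqrt D|\Delta_s|)\le2D^{-k/2}\,\mathbb E^\dagger\prod_s(1+\sqrt D|e_s|)(1+\sqrt D|\zeta_s|).$$
By Cauchy–Schwarz, it suffices to bound the second moments of the two products separately by $e^{O(K)}$.

The laws $H_0(x,\cdot)$ and $H_1(x,\cdot)$ are products of Bernoulli laws. At most $D$ of their parameters differ, each by at most $\lambda/D$. Assumption 3 therefore gives
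$$\mathbb E^\dagger[\zeta_s^2\mid X_0,\dots,X_s]\le\Big(1+\frac{2\lambda^2}{c_fD^2}\Big)^D-1\lesssim\frac1D.$$
Successive conditioning yields $\mathbb E^\dagger\prod_s(1+\sqrt D|\zeta_s|)^2\le e^{O(K)}$.

For the other product, restrict the stationary chain to the event $\{Y_0=y_0,\ Y_1=\dots=Y_K=0\}$. This shows that $\mathbb E^\dagger\Phi\le c_f^{-K-1}\mathbb E_\pi\Phi$ for every nonnegative function $\Phi$ of the hidden path. By (10) and Lemma 8,
$$\mathbb E^\dagger\prod_s(1+\sqrt D|e_s|)^2\le e^{O(K)}\,\mathbb E_\pi\exp\Big(C_3\sum_s\frac{|Z_s-\bar z|}{\sqrt D}\Big)\le e^{O(K)}.$$
This proves (11).

*Step 2: the kernel reproduces polynomials.* Let $d=3k+1$, and suppose that $d\le2K+1$. Let $\Phi$ be a polynomial of degree at most $d$. The mixed differences
$$\sum_{U\subseteq S}(-1)^{|S\setminus U|}\Phi(o'_U,o_{-U})$$
sum over all $S$ to $\Phi(o')$, and they vanish when $|S|>d$. For each $U$, we also have
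$$\sum_oQ_\pi(o)\frac{\mathbf 1\{o_U=o'_U\}}{Q_\pi(o_U\mid o_{-U})}\Phi(o)=\sum_oQ_\pi(o)\,\Phi(o'_U,o_{-U}).$$
Hence $\sum_oQ_\pi(o)\mathcal K(o',o)\Phi(o)=\Phi(o')$. By (2),
$$\sum_oQ_\pi(o)\psi(o)\Phi(o)=\sum_o\{Q_\gamma(o)-Q_\pi(o)\}\,y_K\,\Phi(o).\tag{12}$$

Each bit appears in at most two factors of $Q_\pi$, and every factor is at least $c_2=\min\{c_f,\pi,1-\pi\}$. Thus $Q_\pi(o_U\mid o_{-U})\ge(c_2^2/2)^{|U|}$, and
$$\|\psi\|_\infty\le2\sum_{j\le d}\binom{2K+1}{j}\Big(1+\frac2{c_2^2}\Big)^j\le\Big(\frac{C_4K}{d}\Big)^d.\tag{13}$$

*Step 3: bias and variance.* Choose $K\asymp\log T$ so that $C^K\le1/T$. Then choose $k\asymp\log T/\log D$ so that the right side of (11) is at most $1/T$. For large $D$ we have $d\le2K+1$ and $K/d\lesssim\log D$. By (13), $\|\psi\|_\infty\le T^{C_5r_D}$.

By (3), the difference between the means of $y_K$ under $P_\gamma$ and $P_\pi$ is within $C^K$ of $\tau$. Applying (12) to $G_k$ and using (11), we find
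$$|\mathbb E_\pi\psi(O_0)-\tau|\le(\|\psi\|_\infty+3)/T.$$

Now condition on the full history of the first half of the trial, and apply Lemma 7 to the second half. Including the exceptional event, the mean squared error is
$$O\big((\log T)^2\,T^{-1+2C_5r_D}\big).$$
The function $\log\log x/\log x$ decreases for $x\ge16$, so $2\le\log T\le T^{r_D}$. The logarithmic factor and the constant can therefore be absorbed into the exponent. ∎

### A.7 Proof of Theorem 6

We first allow activation functions to equal zero. Let $M=\lfloor D/4\rfloor$, $c_*=\min\{\lambda/8,\alpha\}$ and $p=c_*/M\le\lambda/D$. For an integer $k\ge1$, use the following network.

- Two groups $\mathcal A,\mathcal A'$ of $M$ units are completely joined to each other. Each unit of $\mathcal A$ is also adjacent to the participant and to a source.
- Units of $\mathcal A$ have $f(z)=p\,\mathbf 1\{z\ge2\}$, and units of $\mathcal A'$ have $f(z)=p\,\mathbf 1\{z\ge1\}$.
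- Linear units $\mathsf v,\mathsf v'$ with slopes $\kappa,-\kappa$ are adjacent to the participant.
- A cable of length $2k$, width $M$ and gain $g=(\kappa M)^{2k}$ joins the source to $\mathsf v$.

Assumption 2 holds. Take $h(z)=(-q)^z$ with $q=(1-\kappa)/(1+\kappa)$, and put $t_0=t-1-2k$.

*The response function.* Given $(\sigma,\xi)$, the outcomes of $\mathsf v$, of $\mathsf v'$ and of the group $\mathcal A$ are independent. An outcome $Y$ whose spin has mean $m$ satisfies $\mathbb E(-q)^Y=(\kappa-m)/(1+\kappa)$. So $\mathsf v$ and $\mathsf v'$ contribute to $\mathbb E[h(Z_t)\mid\sigma,\xi]$ the factor
$$\frac{\kappa^2(1-\sigma_{t-1}-g\xi_{t_0})(1+\sigma_{t-1})}{(1+\kappa)^2}=-\frac{\kappa^2g}{(1+\kappa)^2}(1+\sigma_{t-1})\,\xi_{t_0}.$$

Let $N_s$ be the number of active units in $\mathcal A'$, and let $I_s=\mathbf 1\{N_s+Y_s+(1+\xi_s)/2\ge2\}$. The number of active units in $\mathcal A$ at time $t$ is $\operatorname{Bin}(M,pI_{t-1})$. This group therefore contributes the conditional mean of $1-\chi I_{t-1}$, where
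$$\chi=1-\{1-p(1+q)\}^M\in[c_*/2,1].$$
Averaging over $\xi$ gives
$$F=\frac{\chi\kappa^2g}{(1+\kappa)^2}(1+\sigma_{t-1})\,\mathbb E[\xi_{t_0}I_{t-1}\mid\sigma].$$

Put $b_i=\mathbb P\{\operatorname{Bin}(M,p)\ge i\}$. For $i=1,2$, the event $\{N_s\ge i\}$ has probability $b_1b_iI_{s-2}$ given the history through time $s-2$. Averaging over $\xi_s$, we get
$$\mathbb E[I_s\mid\sigma,\text{ history through }s-2]=\tfrac12Y_s+\phi\,(1-\omega\sigma_s)\,I_{s-2},$$
where $\phi=b_1(2b_1+b_2)/4$ and $\omega=b_2/(2b_1+b_2)$. Multiply by $\xi_{t_0}$ and iterate $k$ times. The terms $Y_s/2$ drop out, leaving
$$F=A_k\,(1+\sigma_{t-1})\,\Upsilon\prod_{i=1}^{k-1}(1-\omega\sigma_{t-1-2i}),\qquad A_k=\frac{\chi\kappa^2g\,\phi^k(1-\omega)}{(1+\kappa)^2}.\tag{14}$$
Here
$$\Upsilon=\mathbb E[\xi_{t_0}I_{t_0}\mid\sigma]=\tfrac12\,\mathbb P(N_{t_0}+Y_{t_0}=1\mid\sigma).$$
It depends only on spins through time $t_0$, and it satisfies $Y_{t_0}/4\le\Upsilon\le1/2$.

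*Its norm and mean.* The factors in (14) depend on disjoint sets of spins. Therefore
$$\|F\|\le\epsilon:=A_k(1+\omega^2)^{(k-1)/2},\qquad F[-\alpha]\ge\frac{A_k}{32}(1+\omega\alpha)^{k-1}.$$
We have $c_*/2\le b_1\le c_*$ and $c_*^2/8\le b_2\le c_*^2/2$. Thus $c_2\le\omega\le\alpha/2$, and
$$\frac{(1+\omega\alpha)^2}{1+\omega^2}\ge\frac{1+4\omega^2}{1+\omega^2}\ge1+c_3.$$
It follows that $F[-\alpha]/\epsilon\gtrsim e^{c_4k}$. Since $\kappa M\ge\lambda/16$, we also have $D^{-2}e^{-C_2k}\le\epsilon\le1$.

For $T\ge D^{28}$, take $k=\lfloor\log T/(12C_2)\rfloor$. Then $D^2\epsilon^{-6}\le D^{14}e^{6C_2k}\le T$. For large $D$, Proposition 1 gives a risk of at least $T^{-1+c_1}$.

*Strict positivity.* Add $\iota>0$ to the activation functions on $\mathcal A\cup\mathcal A'$. For small $\iota$, both models belong to the class defining $R^\circ$. Their stationary laws are unique by (3), and so are continuous at $\iota=0$. The separation (4) and the divergence between the two laws of the record are therefore continuous as well. Letting $\iota\downarrow0$ proves the theorem. ∎
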